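# How Much Can Cluster-DAGs Save? Nearly Tight Bounds for Sparse Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge can shorten the search for a causal graph. Unlike a tiered ordering, a Cluster-DAG (C-DAG) removes pairs of variables before any test is run. We determine how large this benefit can be for sparse DAGs without latent confounders, when the clusters are chosen optimally.

Consider DAGs with $n$ variables, a fixed in-degree bound $d\ge2$ and depth at most $h$. In the worst case, leaving only a fraction $q$ of the pairs takes $\min\{(h+1/q)q^{1-d},\sqrt{n/q}\}$ clusters, up to a factor $O(\ln^3(e/q))$. This holds when $h\ge\ln(e/q)$, $q\ge4(d+1)/n$ and $q$ is bounded away from 1. The depth term disappears if cycles between clusters are allowed.

For Erdős–Rényi DAGs of constant mean degree, we also find the optimal cost of discovery with an independence oracle, charging each test the square of its number of variables. With $r$ clusters, where $r\to\infty$ and $r=o(n)$, the minimum over all C-DAGs and all correct algorithms is, with high probability, $n^2r^{o(1)}\min\{r^{-1/\rho},n/r^2\}$. Here $\rho$ is the larger of 1 and the maximum subgraph density. Cluster-PC attains this cost, while every tiered ordering leaves a cost of $n^2r^{-o(1)}$.

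## 1 Introduction

Constraint-based causal discovery removes candidate edges by testing conditional independence (CI). In a large sparse system, almost every pair of variables is a candidate that must be removed. Knowledge that removes many pairs at once is therefore valuable.

A C-DAG (Anand et al., 2023) provides such knowledge. It partitions the variables into clusters and gives an acyclic graph over the clusters. Ruiz de Vargas, Padh and Kilbertus (2026) use it in their algorithms Cluster-PC and Cluster-FCI. They point out that a C-DAG can declare two groups non-adjacent, which tiers cannot. Their simulations on small graphs show substantial savings in CI tests, apparently governed by the number of clusters and not by the number of edges.

We ask how far these savings can be pushed. We let an expert who knows the true DAG choose the best C-DAG with $r$ clusters, so our lower bounds apply to every real expert. Our contributions are as follows.

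- We construct a DAG of maximum degree 3 on which every C-DAG with $o(\sqrt n)$ clusters prunes a vanishing fraction of the pairs (Theorem 1).
- For a fixed in-degree bound $d\ge2$, we determine the worst-case number of clusters needed for a given amount of pruning. The bounds match up to a polylogarithmic factor in the range stated in Theorem 2. They also show what acyclicity of the cluster graph costs.
- For Erdős–Rényi DAGs of constant mean degree and $r\to\infty$, we determine the best possible pruning up to a factor $r^{o(1)}$. Its exponent is set by the densest subgraph (Theorem 3).
- On these DAGs, for $r\to\infty$, $r=o(n)$ and a cost quadratic in the size of each test, we prove a lower bound for every correct oracle algorithm. Cluster-PC with the best C-DAG matches it up to $r^{o(1)}$ (Theorem 4 and Corollary 5).

In this last setting, the advantage of $r$ well-chosen clusters over any number of tiers is a factor $\max\{r^{1/\rho},r^2/n\}\,r^{o(1)}$. Neither better clusters nor a better algorithm can increase it.

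### 1.1 Related work

**Background knowledge.** Andrews et al. (2020) and Bang and Didelez (2023) study the orientations implied by tiers. Ruiz de Vargas et al. (2026) and Schubert et al. (2026) use knowledge during the search to save work. In these papers the knowledge is given. We optimize over it.

**Lower bounds on CI tests.** Zhang et al. (2024) and Franquesa Monés et al. (2026) prove bounds exponential in the size of the largest undirected clique of the essential graph. That size is bounded in our random model. Like them, we compare DAGs that differ in one edge.

**Summarizing DAGs.** Zeng et al. (2025) seek a clustering of a known DAG that introduces as few spurious candidate edges as possible. Up to the number of true edges, this is our objective. They prove NP-hardness and give a heuristic. Our results bound the value of the optimum.

**Universal graphs.** Alon and Capalbo (2007) and Alon et al. (2023) build sparse graphs that contain all graphs of bounded degree or density. They cover the edges several times by tree-like subgraphs and use one coordinate for each subgraph. The upper bound in Theorem 3 adapts this idea, and the exponent $1/\rho$ appears in their work. Our lower bounds on pruning in random graphs use the standard first-moment method. The acyclicity requirement and the connection to CI tests do not arise in their setting.

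**Research gap.** To our knowledge, there were no matching bounds on what a C-DAG with a given number of clusters can prune, or on the testing cost it can save.

### 1.2 Preliminaries on DAGs and independence tests

Let $G$ be a DAG on $n$ vertices. We write $e(G)$ for its number of edges and $e(S)$ for the number inside a vertex set $S$. The *level* of a vertex is the largest number of vertices on a directed path ending there. The *depth* of $G$ is its largest level. Every vertex is its own ancestor. Distances are measured in the skeleton. We write $[r]=\{1,\dots,r\}$, and "whp" means with probability tending to 1 as $n\to\infty$.

We assume causal sufficiency and an oracle for a Markov and faithful distribution. A test therefore reveals whether disjoint sets $A$ and $B$ are d-separated by $S$ in $G$. The answer depends only on the subgraph induced by the ancestors of $A\cup B\cup S$.

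The *size* of a test is $|A\cup B\cup S|$. The *cost* of a run is the sum of the squared sizes of its distinct tests. Thus a test is charged the number of entries in the covariance submatrix that a Gaussian test would read. For randomized algorithms we take the expected cost.

An algorithm is *correct* for some background knowledge if, for every DAG compatible with that knowledge, it returns the skeleton with probability at least $2/3$.

## 2 Pruning with Cluster-DAGs

**Definition 1 (C-DAG; Anand et al., 2023).** The *cluster graph* of a partition $\mathcal C$ of the vertices has an edge $C\to C'$, for $C\ne C'$, exactly when some edge of $G$ goes from $C$ to $C'$. If this graph is acyclic, we call $\mathcal C$ *admissible* and the cluster graph a *C-DAG compatible with $G$*.

A partition is admissible exactly when its clusters are intervals of some topological order of $G$.

**Definition 2 (Surviving pairs).** A pair of vertices *survives* a partition if its members lie in the same cluster or in adjacent clusters. Let $W(\mathcal C)$ be the number of surviving pairs, and put
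$$q_r(G)=\min\Big\{W(\mathcal C)\big/\tbinom n2:\ \mathcal C\text{ admissible with at most }r\text{ clusters}\Big\}.$$

Cluster-PC starts from the graph of surviving pairs and processes the clusters in topological order. For $y$ in the current cluster, let $\mathrm{nch}(y)$ be its current neighbors in that cluster and its parent clusters. In round $k=0,1,\dots$, the algorithm tests each such $y$ against each $x\in\mathrm{nch}(y)$, given the $k$-subsets of $\mathrm{nch}(y)\setminus\{x\}$. It then deletes the separated pairs. Its orientation phase uses no tests. With one cluster it is the PC algorithm.

Round 0 tests every surviving pair, so Cluster-PC makes at least $W$ tests.

Refining a partition never increases $W$. Every partition into at most $r$ clusters satisfies
$$W\ge\max\{e(G),\ n(n-r)/(2r)\},\tag{1}$$
where the second term bounds the pairs inside clusters by convexity. Cutting a topological order into $\lceil n/s\rceil$ blocks of size at most $s$ gives an admissible partition with
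$$W\le(n+e(G))\,s^2.\tag{2}$$

### 2.1 Comparison to tiers

A *tiered ordering* is an ordered partition with no edge from a later tier to an earlier one. It prunes no pair. A C-DAG in which all clusters are adjacent forbids the same edges as a tiered ordering. Sparsity of $G$ does not prevent this from happening.

For $m\ge3$, let $G_m$ have the $n=m^2$ vertices $(i,j)\in[m]^2$. Join them by a directed path in lexicographic order, and add the edges $(i,j)\to(j,i)$ for $i<j$. All in-degrees are at most 2 and all degrees at most 3.

**Theorem 1 (A sparse DAG on which coarse C-DAGs reduce to tiers).**

1. In every C-DAG compatible with $G_m$ whose clusters have at least $2\sqrt n$ vertices each, all clusters are adjacent.
2. For every $r\ge1$,
$$q_r(G_m)\ge\max\Big\{1-\frac{2(r-1)}{\sqrt n},\ \frac{n}{256\,(r+\sqrt n)^2}\Big\}.$$

The proof is in Appendix A.1. By (2), every DAG of bounded in-degree has $q_r=O(n/r^2)$ for $r\le n$. The example is therefore extremal up to constants.

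### 2.2 The number of clusters needed

The example has depth $n$. For shallower DAGs, the following construction can do much better.

**Algorithm 1 (Clustering by parent bins).** The input is a DAG and a capacity $B$.

1. Divide the $n$ positions of an empty list into consecutive *bins* of $B$ positions, the last possibly shorter.
2. Process the levels in increasing order. The *signature* of a vertex is the set of bins that hold its parents. Append the current level to the list, keeping equal signatures consecutive.
3. Put two vertices in the same cluster if they have the same level, signature and bin.

Let $R=R(n,d,h,q)$ be the least $r$ such that $q_r(G)\le q$ for every DAG with $n$ vertices, in-degree at most $d$ and depth at most $h$. Define $R^{\rm cyc}$ in the same way, but allow partitions whose cluster graph has cycles.

**Theorem 2 (Worst-case number of clusters).** Fix $d\ge2$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $d$ and $\varepsilon$, with the following property. If $4(d+1)/n\le q\le1-\varepsilon$ and $L:=\ln(e/q)\le h\le n$, then
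$$c\min\Big\{\frac{h+1/q}{q^{d-1}},\frac{\sqrt{n/q}}{L^3}\Big\}\le R\le C\min\Big\{\frac{h+1/q}{q^{d-1}},\sqrt{n/q}\Big\},$$
$$c\min\Big\{q^{-d},\frac{\sqrt{n/q}}{L^3}\Big\}\le R^{\rm cyc}\le C\min\Big\{q^{-d},\sqrt{n/q}\Big\}.$$

The proof is in Appendices A.2 and A.3. The bounds agree up to constants whenever $q$ is fixed, or the first term attains the minimum on the left.

For example, removing half of the pairs takes $\Theta(\min\{h,\sqrt n\})$ clusters in the worst case. If cycles are allowed, a number depending only on $d$ suffices. Ruiz de Vargas et al. suggest cyclic summary graphs as a possible extension, and Theorem 2 shows how much additional pruning they permit.

## 3 Causal discovery with the best C-DAG

Fix $\lambda>0$. From now on, $G$ is the Erdős–Rényi DAG on $[n]$ that contains each edge $u\to v$ with $u<v$ independently with probability $\lambda/n$. Put
$$\rho=\max\Big\{1,\ \max_{S\ne\emptyset}\frac{e(S)}{|S|}\Big\},\qquad \Phi=\min\{r^{-1/\rho},\ n/r^2\}.$$
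Taking $S=[n]$ shows that $\rho\ge\lambda/2-o(1)$ whp. Anantharam and Salez (2016) determine the limiting maximum density of sparse random graphs, but we do not need its value.

### 3.1 Pruning on random DAGs

**Theorem 3 (Optimal pruning).** Let $r=r(n)\to\infty$ with $r\le n$, and fix $\varepsilon\in(0,1)$. Then whp
$$r^{-\varepsilon}\Phi\le q_r(G)\le r^{\varepsilon}\Phi.$$
The lower bound also holds for partitions with cyclic cluster graphs.

The proof is in Appendix B. The two terms of $\Phi$ meet at $r=n^{\rho/(2\rho-1)}$. Above this point, equal blocks of any topological order are optimal up to $r^{o(1)}$.

### 3.2 The cost of discovery

On these DAGs, $W$ essentially determines the cost of Cluster-PC, and it also bounds the cost of every competitor.

**Theorem 4 (Surviving pairs govern the cost).** Each of the following holds whp.

1. For all compatible C-DAGs simultaneously, Cluster-PC makes between $W$ and $W+n^{1+o(1)}$ distinct tests. They have size $o(\ln n)$ and total cost at most $4W+n^{1+o(1)}$.
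2. Let $r\to\infty$ with $r=o(n)$. For every compatible C-DAG with at most $r$ clusters, every correct algorithm has cost at least $cW/\ln^2r$ on $G$. For every tiered ordering of $G$, with any number of tiers, every correct algorithm has cost at least $cn^2/\ln^2r$. Here $c>0$ depends only on $\lambda$.

**Corollary 5 (Optimal cost).** Let $r\to\infty$ with $r=o(n)$, and fix $\varepsilon\in(0,1)$. Minimize the cost on $G$ over all compatible C-DAGs with at most $r$ clusters and all correct algorithms. Whp the minimum lies between $r^{-\varepsilon}n^2\Phi$ and $r^{\varepsilon}n^2\Phi$, and Cluster-PC achieves the upper bound.

The proofs are in Appendix C. The result can also be read as a count of tests. Take $r=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and consider algorithms whose tests on $G$ have size $n^{o(1)}$. The optimal number of tests is then
$$n^{\,2-\max\{\alpha/\rho,\ 2\alpha-1\}+o(1)}.$$

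## 4 Consequences for simulation studies

Simulations typically use few clusters, often obtained by slicing a topological order.

**Proposition 6 (Few clusters and uninformed clusters).** For the Erdős–Rényi DAG, let $\tau$ be the number of distinct tests of Cluster-PC divided by that of PC.

1. For fixed $r$, whp every compatible C-DAG with at most $r$ clusters has $\tau\ge r^{-2/\lambda}-o(1)$.
2. If the order $1,\dots,n$ is cut into $o(\sqrt n)$ clusters independently of the edges, then $\tau\to1$ in probability.

The proof is in Appendix C.4. Asymptotically, halving the number of tests requires at least $2^{\lambda/2}$ clusters. At mean degree 10, even the best seven clusters leave more than 67% of the tests.

The savings reported by Ruiz de Vargas et al., which were insensitive to the number of edges, therefore do not carry over to large sparse graphs. This does not contradict their measurements, which use at most 30 variables for Cluster-PC.

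## 5 Conclusion

For DAGs of bounded in-degree, worst-case pruning is limited by both in-degree and depth. The limit from depth is caused by acyclicity of the cluster graph. For sparse Erdős–Rényi DAGs, under the assumptions of Corollary 5, the densest subgraph determines the exponent of the advantage over tiers, and Cluster-PC already achieves it.

The factors $L^3$ in Theorem 2 and $r^{o(1)}$ in Theorem 3 remain open. Our constructions use the true DAG, so they do not show that an expert could supply such clusters. Finite-sample accuracy and matching bounds under latent confounding are further open questions.

## A Proofs of the worst-case bounds

Throughout the appendices, let $f:S\to[r]$ be a labeling and $Q$ a set of unordered pairs of distinct labels. We write $\Pi(f,Q)$ for the set of vertex pairs in $S$ whose labels are equal or form a pair in $Q$.

### A.1 Proof of Theorem 1

The topological order of $G_m$ is unique, so clusters are lexicographic intervals. Call $\{i\}\times[m]$ a *row*. The added edges form a matching with exactly one edge between any two rows.

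An interval with at least $2m$ vertices contains a whole row. This proves part 1.

A partition into at most $r$ intervals splits at most $r-1$ rows. Every pair with both members in unsplit rows survives. Hence at most $(r-1)m(n-1)$ pairs are pruned, which gives the first bound of part 2.

For the second bound, refine the partition at the row boundaries, obtaining at most $r+m$ pieces. Pieces of size less than $n/(8(r+m))$ hold at most $n/8$ vertices. The matching has $(n-m)/2\ge n/4$ edges, so at least $n/8$ of them avoid these pieces. These edges join distinct pairs of rows, hence distinct pairs of pieces. Therefore
$$W\ge\frac n8\Big(\frac{n}{8(r+m)}\Big)^2.$$
Dividing by $\binom n2\le n^2/2$ finishes the proof. ∎

### A.2 Upper bounds in Theorem 2

Put $x=q(n-1)/(2(d+1))$, so that $x\ge1$. Using (2) with $s=\lfloor\sqrt x\rfloor$ gives $W\le q\binom n2$ with $O(\sqrt{n/q})$ clusters.

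Next run Algorithm 1 with $B=\lfloor x\rfloor$. There are $k=\lceil n/B\rceil=O(1/q)$ bins. The list is a topological order and the clusters are intervals of it, so the partition is admissible.

Each cluster lies in one bin. Its parent clusters therefore lie in the at most $d$ bins of its signature. Thus
$$W\le(d+1)Bn\le q\tbinom n2.\tag{3}$$

It remains to count the clusters. Let $b_\ell$ be the number of bins that meet level $\ell$. Levels and bins are intervals, so $\sum_{\ell<h}b_\ell\le h+k-2$.

A vertex of level $\ell\ge2$ has a parent of level $\ell-1$. Hence at most $b_{\ell-1}k^{d-1}$ signatures occur in level $\ell$. Level 1 has one signature, and bin boundaries create at most $k-1$ further clusters. The total is at most
$$k+(h+k-2)k^{d-1}\le(h+k)k^{d-1}.$$
This proves the bound on $R$.

For $R^{\rm cyc}$, choose one parent $p(v)$ for each non-source $v$. List the resulting forest in breadth-first order, starting with all its roots, and cut the list into bins as before. Cluster the vertices by bin and signature only. Then (3) still holds.

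As $v$ runs through the non-sources in this list, the bins of both $v$ and $p(v)$ are nondecreasing. This pair of bins therefore takes at most $2k-1$ values. There are at most $k+(2k-1)k^{d-1}\le2k^d$ clusters. ∎

### A.3 Lower bounds in Theorem 2

Let $w=\lceil n/h\rceil\le2n/h$. We define two random DAGs on $[n]$. Each vertex $v>w$ has $g$ *slots*. Each slot independently draws a uniform parent from $[v-w]$, and repeated edges are merged.

- In the *free model*, $g=d$. Let $\mathcal F$ contain all $r^n$ labelings $[n]\to[r]$.
- In the *chained model*, $g=d-1$ and we add all edges $v-w\to v$. Let $\mathcal F$ contain the labelings with $f(v-w)\le f(v)$ for all $v>w$.

In both models the in-degree is at most $d$. Every edge increases the index by at least $w$, so the depth is at most $h$.

In the chained model, numbering the clusters of an admissible partition topologically gives a member of $\mathcal F$. Such a labeling is determined by the count of each label in each residue class modulo $w$. Hence
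$$|\mathcal F|\le\binom{n+wr}{n}\le\big(e(1+2r/h)\big)^n.\tag{4}$$

**Lemma 7.** Let $c_0=e^{-10d-3}$. In either model, suppose that $r\le L^{-3}\sqrt{n/q}$ and $|\mathcal F|\le(c_0q^{-g})^n$. Then, with positive probability, every $f\in\mathcal F$ has $W>q\binom n2$.

*Proof.* Let $D_u$ be the number of slots that draw $u$. It is a sum of independent indicators, with mean $\mu_u\le g(1+\ln(n/u))$. Since $\int_0^1(1-\ln y)^2\,dy=5$,
$$\mathbb E\sum_uD_u^2\le\sum_u(\mu_u+\mu_u^2)\le6g^2n.$$
So the event $\mathcal E=\{\sum_uD_u^2\le12g^2n\}$ has probability at least $1/2$.

Suppose that $\mathcal E$ holds and some $f\in\mathcal F$ has $W\le q\binom n2$. Call a cluster *small* if it has fewer than $n/(rL^2)$ vertices, and *large* otherwise. Small clusters hold at most $n/L^2$ vertices. By Cauchy–Schwarz, the number of slots whose edge meets a small cluster is at most
$$gn/L^2+\sqrt{12}\,gn/L\le5gn/L.$$

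Let $J$ be the set of remaining slots, and $Q$ the set of adjacent pairs of large clusters. Each pair in $Q$ contributes at least $n^2/(r^2L^4)$ to $W$. Using $w\le2n/L$, we obtain
$$|J|\ge gn-7gn/L,\qquad|Q|\le qr^2L^4,\qquad|\Pi(f,Q)|\le qn^2.\tag{5}$$
Moreover, every slot in $J$ draws an edge in $\Pi(f,Q)$.

We bound the probability of this last event for a fixed triple $(f,Q,J)$ satisfying (5). Let $n_v$ count the $u\le v-w$ with $\{u,v\}\in\Pi(f,Q)$. A slot of $v$ succeeds with probability
$$\frac{n_v}{v-w}\le q\cdot\frac n{v-w}\cdot e^{n_v/(qn)}.$$
The last two factors are at least 1. Their product over all $v>w$ is at most $e^{2n}$, because $n^{n-w}/(n-w)!\le e^n$ and $\sum_vn_v\le qn^2$. All slots in $J$ therefore succeed with probability at most
$$q^{|J|}e^{2gn}\le q^{gn}e^{9gn}.$$

There are at most $e^{gn}$ sets $J$. Since $\sum_Qq^{|Q|}\le(1+q)^{r^2}$, the number of sets $Q$ allowed by (5) is at most
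$$q^{-qr^2L^4}(1+q)^{r^2}\le e^{2qr^2L^5}\le e^{2n}.$$
The union bound over all triples is $|\mathcal F|q^{gn}e^{(10g+2)n}\le e^{-n}<1/2$. So with positive probability $\mathcal E$ holds and no triple succeeds. ∎

We use $R\ge R^{\rm cyc}\ge1$ whenever a bound below is less than 1. In the free model, Lemma 7 gives
$$R\ge R^{\rm cyc}\ge\min\{c_0q^{-d},\ L^{-3}\sqrt{n/q}\}.$$
It remains to prove
$$R\ge c\min\{hq^{1-d},\ L^{-3}\sqrt{n/q}\},\tag{6}$$
since taking the larger of these two bounds gives the theorem.

*Case 1: $c_0q^{1-d}\ge2e$.* By (4), the condition on $|\mathcal F|$ in the chained model holds for $r\le c_0hq^{1-d}/(4e)$. Lemma 7 gives (6).

*Case 2: $c_0q^{1-d}<2e$.* Now $q$ is bounded below in terms of $d$, so it suffices to prove $R\ge c\min\{h,\sqrt n\}$. This is trivial if $h<16/\varepsilon$. Otherwise use the chained model, and fix $f\in\mathcal F$ and $Q$ with $|\Pi(f,Q)|\le(1-\varepsilon)\binom n2$. With $n_v$ as above,
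$$\sum_{v>w}(v-w-n_v)\ge\varepsilon\tbinom n2-nw\ge\varepsilon n^2/8.$$
So all drawn edges lie in $\Pi(f,Q)$ with probability at most
$$\prod_{v>w}\frac{n_v}{v-w}\le e^{-\varepsilon n/8}.$$

If $r\le c_1\min\{h,\sqrt n\}$, the number of choices of $(f,Q)$ is at most
$$\binom{n+wr}{wr}2^{r^2}\le\exp\Big(n\Big[2c_1\ln\Big(e+\frac e{2c_1}\Big)+c_1^2\Big]\Big).$$
For small $c_1=c_1(\varepsilon)$ this is less than $e^{\varepsilon n/8}$. Some DAG then has $q_r>1-\varepsilon\ge q$, which proves (6). ∎

## B Proof of the pruning bound for random DAGs

### B.1 Standard estimates

Whp $e(G)=(1+o(1))\lambda n/2$. Also $\mathbb E\sum_v\deg(v)^2=O(n)$, so whp $\sum_v\deg(v)^2\le n\ln r$ when $r\to\infty$.

For each $\gamma>0$ there is $\delta>0$ such that whp
$$e(S)\le(1+\gamma)|S|\quad\text{whenever }|S|\le\delta n.\tag{7}$$
Indeed, for small $\delta$, the probability of a violation with $|S|=s$ is at most
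$$(en/s)^s(e\lambda s/n)^{(1+\gamma)s}=\big(C(s/n)^\gamma\big)^s.$$
If $C\delta^\gamma\le1/2$, the sum over $s\le\delta n$ tends to 0 by dominated convergence. Together with the bound on $e(G)$, (7) shows that whp $\rho$ is at most a constant depending on $\lambda$.

### B.2 Upper bound in Theorem 3

By (2) with $s=\lceil n/r\rceil$, whp $q_r=O(n/r^2)$. It remains to prove $q_r\le r^{-1/\rho+\varepsilon}$.

Fix an integer $t>4/\varepsilon$, and put
$$a=\lceil t\rho\rceil,\qquad D=\lceil\ln r\rceil,\qquad s=\big\lfloor((r-1)/D)^{1/(at)}\big\rfloor.$$
Whp $a$ is bounded, so $s=r^{1/(at)-o(1)}$.

*Covering the edges.* Give each edge $t$ tokens. Any set of edges with endpoint set $S$ has at most $t\,e(S)\le a|S|$ tokens. By Hall's theorem, each token can be placed on an endpoint of its edge so that no vertex holds more than $a$ tokens.

The tokens form a bipartite multigraph between edges and vertices, of maximum degree at most $a$. By Kőnig's edge-coloring theorem, they can be colored with $[a]$ so that tokens sharing an edge or a vertex have different colors.

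If $v$ holds a token of color $j$ from the edge $\{v,u\}$, put $p_j(v)=u$. If $v$ holds no token of color $j$, let $p_j$ send it along an infinite chain of dummy points private to $v$. The map $p_j$ has no fixed points and no cycles of length 2.

*Forming the clusters.* Draw independent uniform symbols $\xi_j(x)\in[s]$ for all colors $j$ and points $x$. Give each vertex the $a$ words
$$\varphi_j(v)=\big(\xi_j(v),\ \xi_j(p_j(v)),\ \dots,\ \xi_j(p_j^{t-1}(v))\big).$$
Cluster the vertices of level at most $D$ by their level and all their words. Put the remaining vertices in one last cluster. There are at most $Ds^{at}+1\le r$ clusters. Edges increase the level, so the partition is admissible.

Say that two words *overlap* if the last $t-1$ symbols of one are the first $t-1$ symbols of the other. The endpoints of every edge have overlapping words in $t$ distinct colors.

*Counting surviving pairs.* Call a pair *exceptional* if any of the following holds:

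- Its distance is at most $2t$.
- One member has level above $D$.
- One member is within distance $t$ of a skeleton cycle of length at most $t$.

For any other pair, in each color the two words read symbols at $2t$ distinct points. All its words are therefore independent and uniform. The pair survives only if its words are equal in all colors or overlap in $t$ colors. This has probability at most
$$s^{-at}+\binom at2^ts^{-t(t-1)}\le4^as^{-t(t-1)}\le r^{-1/\rho+2/t+o(1)},$$
where we used $(t-1)/a\ge1/\rho-2/t$. Some choice of symbols leaves at most this fraction of the non-exceptional pairs.

Finally, we count exceptional pairs over the randomness of $G$. Counting paths shows that the expected number of pairs at distance at most $2t$ is $O(n)$. A cycle with a pendant path has as many edges as vertices, so the expected number of vertices near a short cycle is $O(1)$. The expected number of vertices of level above $D$ is at most
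$$\binom n{D+1}(\lambda/n)^D\le n\lambda^D/D!=O(n/r).$$
By Markov's inequality, whp there are at most $n^2\ln r/r$ exceptional pairs. As $\rho\ge1$ and $2/t<\varepsilon/2$, the bound follows. ∎

### B.3 Lower bound in Theorem 3

**Lemma 8.** Whp the following holds for all $S\subseteq[n]$, all $f:S\to[r]$ and all $Q$ with $|Q|\le n/\ln r$. If $\Pi=\Pi(f,Q)$ is nonempty and contains $e(\Pi)$ edges of $G$, then
$$e(\Pi)\ln(n^2/|\Pi|)\le|S|\ln r+(\lambda+3)n.$$

*Proof.* For fixed $\Pi$ and $z=n^2/|\Pi|$, independence gives
$$\mathbb E\,z^{e(\Pi)}\le(1+z\lambda/n)^{|\Pi|}\le e^{\lambda n}.$$
The inequality therefore fails with probability at most $r^{-|S|}e^{-3n}$. There are $2^n$ sets $S$, each with $r^{|S|}$ labelings, and at most $(r^2)^{n/\ln r}=e^{2n}$ sets $Q$. The total failure probability is at most $(2/e)^n$. ∎

Work on this event and those of B.1, with $\gamma=\varepsilon/2$. Suppose that some partition into at most $r$ clusters has surviving fraction $q<r^{-\varepsilon}\Phi$.

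If $\rho\le1+\varepsilon/2$, then $q<r^{-1-\varepsilon/2}$. This contradicts (1), which gives $q=\Omega(1/r)$.

Otherwise choose a nonempty $S_0$ with $e(S_0)=\rho|S_0|$. By (7), $|S_0|>\delta n$.

Call a cluster small if it has fewer than $nr^{-1-\varepsilon/4}$ vertices. Small clusters hold at most $nr^{-\varepsilon/4}$ vertices. By Cauchy–Schwarz they meet at most $nr^{-\varepsilon/8}\sqrt{\ln r}=o(n)$ edges. Removing them from $S_0$ leaves a set $S$ with
$$e(S)\ge(\rho-o(1))|S_0|.$$

Let $f$ label $S$ by clusters, and let $Q$ contain the adjacent pairs of large clusters. Since $q<r^{-\varepsilon}n/r^2$,
$$|Q|\le qr^{2+\varepsilon/2}\le nr^{-\varepsilon/2}\le n/\ln r.$$
The set $\Pi(f,Q)$ has at most $qn^2$ pairs and contains every edge inside $S$. Since $q<r^{-\varepsilon-1/\rho}$, Lemma 8 gives
$$(\rho-o(1))(1/\rho+\varepsilon)|S_0|\ln r\le|S_0|\ln r+(\lambda+3)n.$$
This is impossible, because $|S_0|>\delta n$ and $r\to\infty$. The argument did not use admissibility. ∎

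## C Proofs of the bounds on testing

### C.1 Marginal dependence

Let $M(x)$ be the set of vertices that share an ancestor with $x$. Apart from $x$ itself, these are the vertices marginally dependent on $x$.

**Lemma 9.** For every $x$ and every integer $k\ge1$, we have $\mathbb E|M(x)|^k\le(ke^{2\lambda})^k$.

*Proof.* Grow a set from $\{x\}$ in two scans. First visit $x-1,\dots,1$, adding each vertex that has a child in the set. This produces the ancestors of $x$ and examines only edges into them. Then visit the other vertices in increasing order, adding each one that has a parent in the set. This produces $M(x)$.

Every step examines only new edges. If the current size is $N$, it grows by one with conditional probability at most $N\lambda/n$. Such an increase multiplies $F=N(N+1)\cdots(N+k-1)$ by $1+k/N$. Each of the at most $2n$ steps therefore multiplies $\mathbb EF$ by at most $1+k\lambda/n$. Initially $F=k!\le k^k$, and always $N^k\le F$. ∎

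### C.2 Proof of Theorem 4, part 1

Apply Lemma 9 with $k=\lceil2\ln n\rceil$. Markov's inequality and a union bound show that whp $|M(x)|\le N:=\lceil e^{2\lambda+1}k\rceil$ for all $x$. Since $\Pr(\deg(x)\ge j)\le\lambda^j/j!$, whp all degrees are at most $\Delta:=\lceil2\ln n/\ln\ln n\rceil$.

Fix any compatible C-DAG. The tests in round 0 are exactly the $W$ surviving pairs, and each costs 4. After round 0 for the cluster of $y$, we have $\mathrm{nch}(y)\subseteq M(y)$.

Choose a topological order of $G$ in which the clusters are intervals. A non-adjacent pair is separated by the parents of its later member. These parents always remain in that member's set $\mathrm{nch}$. After round $\Delta$, the set $\mathrm{nch}(y)$ therefore contains only true neighbors of $y$, and no later round makes a test.

The number of tests outside round 0 is thus at most
$$nN\sum_{j\le\Delta}\binom Nj\le nN(eN/\Delta)^\Delta=n^{1+o(1)}.$$
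Each has size at most $\Delta+2$. ∎

### C.3 Proof of Theorem 4, part 2

**Lemma 10.** Let $G'$ be a DAG obtained by adding $u\to v$ to $G$. If a test with variable set $T$ has different answers in $G$ and $G'$, then both $u$ and $v$ lie in $\bigcup_{x\in T}M(x)$, with $M$ computed in $G$.

*Proof.* Let $A$ be the set of ancestors of $T$ in $G$. If $v\notin A$, the subgraph on the ancestors of $T$ is unchanged, and so is the answer. Hence $v\in A\subseteq\bigcup_{x\in T}M(x)$.

Suppose that $u\notin\bigcup_{x\in T}M(x)$. Then the set $U$ of ancestors of $u$ in $G$ is disjoint from $A$. Both sets are closed under taking parents in $G$, so no edge of $G$ joins them.

In $G'$ the ancestors of $T$ are $A\cup U$, and $u\to v$ is the only edge between the two parts. Within this subgraph, no path between vertices of $A$ can use that edge. This applies both to paths between the tested sets and to directed paths from their colliders to the conditioning set. The answer is therefore unchanged, a contradiction. ∎

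Put $k=\lceil4\ln r\rceil$ and $K=e^{2\lambda+1}k$. Call a vertex *bad* if it lies in some $M(x)$ with $|M(x)|>K$. By Lemma 9, the expected number of bad vertices is at most
$$\sum_x\mathbb E|M(x)|^k/K^{k-1}\le nKr^{-4}.$$
So whp there are at most $n/r^2$ of them.

Fix a compatible C-DAG with at most $r$ clusters. Call a pair *relevant* if it survives, is non-adjacent in $G$, and has no bad member. By (1), with $r\to\infty$ and $r=o(n)$, the number of relevant pairs is at least
$$W-e(G)-n^2/r^2\ge W/2.$$

Take a topological order of $G$ in which the clusters are intervals. Adding a relevant pair as a forward edge gives a DAG $G'$ with exactly the same C-DAG and a different skeleton.

Run a correct algorithm on $G$ and $G'$ with the same random bits. It returns the skeleton of $G$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. So with probability at least $1/3$, the run on $G$ makes a test that distinguishes $G$ from $G'$.

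By Lemma 10, a test with variable set $T$ does this for at most $(K|T|)^2$ relevant pairs, since vertices that are not bad lie only in sets $M(x)$ of size at most $K$. Summing over relevant pairs shows that the expected cost is at least $W/(6K^2)$.

For a tiered ordering, every non-adjacent pair can be added as a forward edge without violating the tiers. The same argument applies with $\binom n2$ in place of $W$. ∎

### C.4 Proofs of Corollary 5 and Proposition 6

For Corollary 5, combine Theorem 4 with Theorem 3 applied with $\varepsilon/2$. Constants and $\ln^2r$ are absorbed by $r^{\varepsilon/2}$. The term $n^{1+o(1)}$ is also absorbed, since $\Phi\ge1/r$ gives $r^{\varepsilon}n^2\Phi\ge n^{1+\varepsilon}$. ∎

For Proposition 6, apply part 1 of Theorem 4 to the given partition and to the partition with one cluster. Whp $\tau=W/\binom n2+o(1)$, uniformly over compatible C-DAGs.

To prove part 1, fix $0<q<r^{-2/\lambda}$. Given $e(G)$, the edges form a uniformly random set of that many pairs. They all lie in a fixed set of at most $q\binom n2$ pairs with probability at most $q^{e(G)}$. A union bound over the sets $\Pi(f,Q)$ gives
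$$\Pr\big(q_r(G)\le q\mid e(G)\big)\le r^n2^{r^2}q^{e(G)}.$$
This tends to 0 when $e(G)=(1+o(1))\lambda n/2$.

To prove part 2, condition on the partition, which has $r=o(\sqrt n)$ clusters. Two clusters with $x$ vertex pairs between them contribute $x(1-\lambda/n)^x\le n/\lambda$ pruned pairs in expectation. The expected total is at most $r^2n/\lambda=o(n^2)$, and Markov's inequality finishes the proof. ∎
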